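# SHARP LIMITS FOR COMPRESSIVE CLASSIFICATION WITH NON-GAUSSIAN PROJECTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Haupt, Castro, Nowak, Fudge and Yeh bounded the error of identifying one of $m$ unit-norm signals in $\mathbb R^n$ from noisy Gaussian projections. This paper asks how many observations are needed when the projections have other i.i.d. entries, such as random signs. We assume centered entries with a finite fourth moment, fix the SNR and the minimum distance, and take the worst case over all signal classes.

For $m\le n$ the answer is asymptotically $\ln m/C_\xi$, where $C_\xi$ is the information that a single entry carries through the noise. For bounded entries the answer then stops growing: it stays at $\ln n/C_\xi$ up to $m=n^{\gamma_0}$, for some $\gamma_0>1$. When $\ln n\ll\ln m\ll n$, it no longer depends on the entry distribution. For random signs, $m=n^\gamma$ and a small enough minimum distance, we also find its high-SNR limit, which is a staircase in $\gamma$ built from binomial entropies.

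## 1. INTRODUCTION AND MOTIVATION

In Compressive Sampling (CS), observations can be collected before the observer knows what they will be used for. Haupt et al. [1] showed that this universality extends to classification. If a list of $m$ candidate signals arrives after the data, then on the order of $\ln m$ Gaussian projections identify the right one. Their guarantee depends on the list only through its size and minimum distance.

Sampling hardware usually applies signs, or a few quantized levels, rather than Gaussian weights. Binary projections are named as an option in [1], but are not analyzed there. The Gaussian guarantee cannot carry over unchanged, because a sign projection of a single spike reveals at most one bit at any SNR. We therefore ask what the best universal guarantee is for a given entry distribution, and which classes prevent it from being improved. The answer depends on how the number of candidates compares with the dimension.

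Several lines of earlier work are related. The analysis in [2] applies to any matrix that nearly preserves distances within the class. It covers sub-Gaussian entries but does not give sharp constants. Low-noise measurement counts for Gaussian mixture classes appear in [3]. Sharp thresholds are known for sparse vectors [4, 5, 6], and the maximum over support sizes in our Theorem 3 is modeled on the formulas of [4, 5]. Lower bounds for sparse recovery with non-Gaussian matrices appear in [7]. For a class of single spikes the problem is Shannon's random coding problem. Our lower bounds use this connection in the standard way. The contribution here is to prove that, in the regimes described above, no class is harder than a few explicit ones.

The proofs borrow four ideas. We track a weight on the true signal, as in [1] and [8]. We use the fact that a large metric space contains either a nearly equilateral set or a rapidly spreading one, a dichotomy found in [9]. We control a projected point cloud through its characteristic function, as in [10]. Finally, we use Erdős's antichain argument for sign sums [11].

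We write $u(l)$ for the $l$th entry of a vector $u$, and $e_l$ for the $l$th standard basis vector. The Euclidean and maximum norms are $\|u\|$ and $\|u\|_\infty$. The letter $N$ denotes a standard normal variable independent of everything else, $\phi$ is its density, and $h$ is differential entropy. Entropies are in nats, and $a\sim b$ means $a/b\to1$.

Section 2 describes the model, and Section 3 states the results. Section 4 presents the extremal classes, and Section 5 concludes. All proofs are in Section 6.

## 2. COMPRESSIVE CLASSIFICATION BACKGROUND

Fix $d\in(0,2)$. A *class* $\mathcal F$ is a finite set of unit vectors in $\mathbb R^n$ whose pairwise squared distances are at least $d$. An unknown $f_T\in\mathcal F$ is observed through

$$y(t)=\langle A^t,\alpha f_T\rangle+w(t),\qquad t=1,\dots,k,$$

where the $w(t)$ are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of $A$. The entries of the rows $A^t$ are independent copies of $\xi/\sqrt n$, where

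$$\mathbb E\xi=0,\qquad \mathbb E\xi^2=1,\qquad \mathbb E\xi^4<\infty .$$

A classifier knows $y$, $A$, $\mathcal F$ and the model parameters. Its *error* is $\max_T\Pr(\widehat f\ne f_T)$, with the probability taken over $A$ and $w$. As in [1], the SNR is $S=\alpha^2/(n\sigma^2)>0$. We put

$$P=Sd/2 .$$

For Gaussian $\xi$ and $|\mathcal F|=m$, the theorem of [1] bounds the error of least squares by

$$(m-1)(1+P/2)^{-k/2}. \tag{1}$$

For a random variable $X$ of finite variance, let $I(X)=h(X+N)-h(N)$ be the mutual information between $X$ and $X+N$. If $X$ is not constant, then $s\mapsto I(\sqrt s X)$ is concave and strictly increasing, and its slope at zero is $\mathrm{Var}(X)/2$ [12]. Define

$$C_\xi=I(\sqrt P\,\xi),\qquad C_G=\tfrac12\ln(1+P).$$

Then $0<C_\xi\le C_G$, with equality only for Gaussian $\xi$.

## 3. MAIN RESULTS

The first result is a universal guarantee for every entry distribution.

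**Theorem 1** *For every $R\in(0,C_\xi)$ there are constants $c,K>0$, depending only on $R$, $P$ and the law of $\xi$, with the following property. For all $n$ and $k$, every class with at most $e^{Rk}$ members has a classifier with error at most $Ke^{-ck}$.*

To say how far this can be improved, fix $S$, $d$, the law of $\xi$, and a target error $\delta\in(0,1)$. Let $k^*(m,n)$ be the least $k$ such that every class of at most $m$ signals in $\mathbb R^n$ has a classifier with error at most $\delta$.

**Theorem 2** *Let $m\to\infty$, with $n$ depending on $m$.*

*(a) If $m\le n$, then $k^*(m,n)\sim \ln m/C_\xi$.*

*(b) If $\xi$ is bounded, there is a $\gamma_0>1$, depending only on $P$ and the law of $\xi$, such that*
$$k^*(m,n)\sim \ln n/C_\xi\qquad\text{whenever } n\le m\le n^{\gamma_0}.$$

*(c) If $\ln n=o(\ln m)$ and $\ln m=o(n)$, then $k^*(m,n)\sim\ln m/C_G$.*

By part (b), a polynomial increase in the number of candidates costs nothing to first order, at any fixed SNR. For random signs at high SNR we can follow the whole polynomial range. Let $H_j$ be the entropy of the Binomial$(j,\frac12)$ distribution, and define

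$$\kappa(\gamma)=\max_{j\ge1}\frac{\min\{\gamma,j\}}{H_j}.$$

Since $H_j$ increases with $j$, the maximum is attained at some $j\le\lceil\gamma\rceil$.

**Theorem 3** *Let $\xi$ be uniform on $\{-1,1\}$. Fix $\gamma>1$, assume $d\le 2/\lceil\gamma\rceil$, and let $m=\lfloor n^\gamma\rfloor$. At every SNR,*
$$\liminf_{n\to\infty}\frac{k^*(m,n)}{\ln n}\ge\kappa(\gamma).$$
*For every $\epsilon>0$ there is a $P_0=P_0(\gamma,\epsilon)$ such that, if $P\ge P_0$,*
$$\limsup_{n\to\infty}\frac{k^*(m,n)}{\ln n}\le(1+\epsilon)\kappa(\gamma).$$

When the hardware fixes the available levels and $m\le n$, universality has no first-order cost in the worst case.

**Corollary 1** *Let $\mathcal A=-\mathcal A$ be a finite set of reals with a nonzero element. Let $C_{\mathcal A}$ be the maximum of $I(\sqrt P\zeta)$ over $\mathcal A$-valued $\zeta$. Fix $\epsilon>0$ and let $m\to\infty$ with $m\le n$.*

*There is an i.i.d. design with entries in $\mathcal A/\sqrt n$ for which $(1+\epsilon)\ln m/C_{\mathcal A}$ observations give vanishing error on every class of at most $m$ signals. There is also one such class on which $(1-\epsilon)\ln m/C_{\mathcal A}$ observations give error tending to one, for every design with entries in $\mathcal A/\sqrt n$. This holds even if each row is chosen using the class and all earlier observations.*

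## 4. EXAMPLES

Two families of classes give all the lower bounds. For $jd\le2$, the *$j$-spike class* consists of the vectors

$$\sqrt{1-jd/2}\;e_n+\sqrt{d/2}\,\sum_{l\in J}e_l,\qquad J\subseteq\{1,\dots,n-1\},\ |J|=j. \tag{2}$$

The case $j=1$ is extremal in Theorem 2(a), Theorem 2(b) and Corollary 1. The values $j\le\lceil\gamma\rceil$ account for Theorem 3.

For the second family, suppose $\ln m=o(n)$. Random selection gives unit vectors $v_1,\dots,v_m$ orthogonal to $e_n$ whose pairwise inner products are at most some $\eta=o(1)$. The *nearly orthogonal class* is

$$\sqrt{1-s}\;e_n+\sqrt s\;v_i,\qquad s=\frac{d}{2(1-\eta)}. \tag{3}$$

It is extremal in Theorem 2(c).

For random signs, the high-SNR threshold $\kappa(\gamma)\ln n$ begins as follows. The first row comes from Theorem 2(a).

| Range of $\gamma$ | Observations, in units of $\log_2 n$ |
|---|---|
| $0<\gamma\le1$ | $\gamma$ |
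| $1\le\gamma\le3/2$ | $1$ |
| $3/2\le\gamma\le2$ | $2\gamma/3$ |
| $2\le\gamma\le2.415\ldots$ | $4/3$ |
| $2.415\ldots\le\gamma\le3$ | $\gamma/1.811\ldots$ |

In this limit, any class of $n^{3/2}$ signals can be resolved with as few sign projections as are needed to locate one spike.

For comparison, (1) calls for about $2\ln m/\ln(1+P/2)$ observations. As $P\to0$ we have $C_\xi\sim P/2$, so every entry distribution succeeds with about half that number. On the other hand, sign entries have $C_\xi<\ln2$. Hence for $P\ge6$ no sign design and no classifier can satisfy (1) for all classes.

## 5. CONCLUSIONS

We have determined the worst-case number of non-Gaussian projections needed for classification in three ranges of $m$ and $n$. Single spikes form the hardest class when $m\le n$, and for bounded entries they remain hardest polynomially beyond that point. The entry distribution ceases to matter when $\ln n\ll\ln m\ll n$.

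At a fixed SNR, the exact threshold for $m=n^\gamma$ with $\gamma>\gamma_0$ remains open. Theorem 3 gives only its high-SNR limit for signs. The constants in our upper bounds are very large, and we make no claim about small $k$.

## 6. PROOFS

### 6.1. Preliminaries

Assume without loss of generality that $\alpha>0$. Replace each candidate $f$ by $x=\sqrt S f$, and put $b_t=\sqrt nA^t$ and $Y_t=y(t)/\sigma$. When $x$ is the true candidate,

$$Y_t=\langle b_t,x\rangle+N_t .$$

Candidates satisfy $\|x\|^2=S$. They are also *separated*, meaning that their pairwise squared distances are at least $2P$. We write $b$ for a generic row and $B$ for the matrix of rows.

Let $\mu=\max\{3,\mathbb E\xi^4\}$. Any nonzero linear combination $V$ of $N$ and the entries of $b$ satisfies $\mathbb EV^4\le\mu(\mathbb EV^2)^2$. The Paley–Zygmund inequality then gives

$$\Pr\left(V^2>\tfrac14\mathbb EV^2\right)\ge \frac{9}{16\mu}. \tag{4}$$

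For $0<a\le\infty$, define
$$C(a)=\inf\{I(\langle b,u\rangle):\ \|u\|^2=P,\ \|u\|_\infty\le a\},$$
where the infimum is over all dimensions.

**Lemma 1** *We have $C(a)\ge C_\xi$ for all $a$, and $C(a)\to C_G$ as $a\to0$. If $\xi$ is bounded, there is a $c_0>0$, depending only on $P$ and the law of $\xi$, such that*
$$C(a)\ge C_\xi+c_0(1-a^2/P)_+ . \tag{5}$$

*Proof.* Let $v=u/\sqrt P$, and let $Z_l$ be independent copies of $Z=\sqrt P\xi+N$. Then $\langle b,u\rangle+N$ has the law of $\sum_l v(l)Z_l$. The entropy power inequality [13] gives $h(\sum_l v(l)Z_l)\ge h(Z)$, which is the first claim.

The second claim follows from the central limit theorem, the lower semicontinuity of mutual information under weak convergence, and the bound $C(a)\le C_G$.

For (5) we use two published results. First, a bounded variable plus an independent Gaussian satisfies a logarithmic Sobolev inequality [14], and hence a Poincaré inequality. So $\tilde Z=Z/\sqrt{1+P}$ satisfies $c\,\mathrm{Var}\,g(\tilde Z)\le\mathbb E g'(\tilde Z)^2$ for all smooth $g$ and some $c\in(0,1]$. Second, for a unit-variance variable with this property and a unit vector $v$, the main theorem of [15] gives

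$$h(N)-h\Big(\sum_l v(l)\tilde Z_l\Big)\le\frac{s}{s+\frac c2(1-s)}\big(h(N)-h(\tilde Z)\big),\qquad s=\sum_l v(l)^4 .$$

The two entropy differences equal $C_G-I(\langle b,u\rangle)$ and $C_G-C_\xi$. The fraction is at most $1-\frac c2(1-s)$, and $s\le\min\{1,a^2/P\}$. Thus (5) holds with $c_0=\frac c2(C_G-C_\xi)>0$. ∎

### 6.2. Every large separated set has an informative subset

Let $R>0$ and $0<\rho<1$. Call a nonempty finite set $G$ *$(R,\rho)$-testable* if there are positive functions $\Gamma_x(b,y)$, $x\in G$, such that

$$\sum_{x\in G}\Gamma_x=|G|,\qquad \mathbb E\,\Gamma_x(b,\langle b,x\rangle+N)^{-\rho}\le e^{-\rho R}\quad\text{for every }x\in G .$$

By Jensen's inequality, this property is preserved when $\rho$ is decreased.

**Lemma 2** *Let $0<a<a'$, or let $a=a'=\infty$, and let $0<R<C(a')$. There are $\rho$ and $M$, independent of the dimension, such that every separated set with more than $M$ points and $\ell_\infty$-diameter at most $a$ contains an $(R,\rho)$-testable subset.*

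*Proof.* Fix $R<R_1<R_2<C(a')$. We choose $\rho$ first and a large integer $L$ afterwards.

*Step 1: choice of $\rho$.* Suppose $\|u\|^2\le2P$ and $I(\langle b,u\rangle)\ge R_2$. Let $p_u$ be the density of $Y=\langle b,u\rangle+N$, and put $\imath=\ln(\phi(N)/p_u(Y))$. Then $\mathbb E\imath\ge R_2$ and $\mathbb Ee^{-\imath}=1$. Jensen's inequality applied to $p_u$ gives $\imath\le(Y^2+\|u\|^2)/2$.

The last two facts and the fourth moment assumption bound $\mathbb E[\imath^2\max\{1,e^{-\imath/2}\}]$ uniformly in $u$. By Taylor's theorem,

$$\mathbb Ee^{-s\imath}\le1-sR_2+O(s^2)\le e^{-sR_1} \tag{6}$$

for all sufficiently small $s>0$, uniformly in $u$. Choose $\rho$ so that (6) holds at $s=\rho/(1-\rho)$ and also

$$2^\rho\Big(1-\frac1{4\mu}\Big)<e^{-\rho R}. \tag{7}$$

*Step 2: a decorrelation estimate.* Let $\chi(u)=\mathbb Ee^{\mathrm i\langle b,u\rangle}$. We claim that

$$|\chi(u+v)-\chi(u)\chi(v)|\le|\langle u,v\rangle|+O\Big(\sum_l\varepsilon_l\Big), \tag{8}$$

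where $\varepsilon_l=|u(l)v(l)|\,(|u(l)|+|v(l)|)$.

Let $\varphi$ be the characteristic function of $\xi$. The function $D(s,t)=\varphi(s+t)-\varphi(s)\varphi(t)$ vanishes on both axes, and its mixed derivative is $-1+O(|s|+|t|)$. Therefore $D(u(l),v(l))=-u(l)v(l)+O(\varepsilon_l)$. For $\lambda\in[0,1]$ put

$$F(\lambda)=\prod_l g_l,\qquad g_l=\lambda\varphi(u(l)+v(l))+(1-\lambda)\varphi(u(l))\varphi(v(l)).$$

We have $|g_l|\le1$ and $|1-g_l|\le|u(l)|+|v(l)|$. Hence

$$F'(\lambda)=\sum_lD(u(l),v(l))\prod_{l'\ne l}g_{l'}=-\langle u,v\rangle F(\lambda)+O\Big(\sum_l\varepsilon_l\Big).$$

Integrating over $\lambda$ proves (8).

*Step 3: nearly equilateral sets are testable.* Suppose that $x_1,\dots,x_L$ have $\ell_\infty$-diameter at most $a$, and that their squared distances lie in $[2Pr^2,\,2Pr^2(1+1/L)]$ for some $r\ge1$.

First let $r=1$. Let $\bar x$ be the mean of the points, and put $u_i=x_i-\bar x$. Double centering the matrix of squared distances gives

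$$\langle u_i,u_j\rangle=P\,\mathbf 1\{i=j\}+O(1/L). \tag{9}$$

For large $L$, the vector $\sqrt Pu_i/\|u_i\|$ has maximum norm at most $a'$. Concavity and monotonicity in the SNR then give
$$I(\langle b,u_i\rangle)\ge\min\{1,\|u_i\|^2/P\}\,C(a')\ge R_2,$$
so Step 1 applies to each $u_i$.

By (9), the Gram matrix has operator norm $O(1)$. Thus $\sum_ju_j(l)^2=O(1)$ for every $l$, and so $L^{-1}\sum_j|u_j(l)|=O(L^{-1/2})$. Let $W_\omega=L^{-1}\sum_je^{\mathrm i\omega\langle b,u_j\rangle}$. Averaging (8) over the pairs $(\omega u_i,-\omega u_j)$ gives

$$\mathbb E|W_\omega-\mathbb EW_\omega|^2=O\big((\omega^2+|\omega|^3)L^{-1/2}\big).$$

Put $q_b(y)=L^{-1}\sum_j\phi(y-\langle b,u_j\rangle)$, $\bar q=\mathbb Eq_b$, and $\Delta=\sup_y|q_b(y)-\bar q(y)|$. By Fourier inversion,

$$\mathbb E\Delta\le\frac1{2\pi}\int e^{-\omega^2/2}\,\mathbb E|W_\omega-\mathbb EW_\omega|\,d\omega=O(L^{-1/4}).$$

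Define $\Gamma_i(b,y)=\phi(y-\langle b,x_i\rangle)/q_b(y-\langle b,\bar x\rangle)$. These functions sum to $L$. Let $Y$ and $\imath$ be as in Step 1 with $u=u_i$. Since $\Delta$ is independent of $N$,

$$\mathbb E\Gamma_i^{-\rho}=\mathbb E\Big(\frac{q_b(Y)}{\phi(N)}\Big)^\rho\le\mathbb E\Big[\Big(\frac{\bar q(Y)}{p_{u_i}(Y)}\Big)^\rho e^{-\rho\imath}\Big]+\mathbb E\Delta^\rho\;\mathbb E\phi(N)^{-\rho}.$$

The ratio $\bar q(Y)/p_{u_i}(Y)$ has mean one. By Hölder's inequality and (6), the first term is at most $e^{-\rho R_1}$. The second is $O(L^{-\rho/4})$. So the set is testable when $L$ is large.

For $r>1$, take the functions just constructed for the points $x_i/r$. Evaluate them at $y/r+\sqrt{1-r^{-2}}\,N'$, where $N'$ is a new standard normal variable. This quantity is distributed as an observation of $x_i/r$. Averaging the functions over $N'$ preserves their sum and, by convexity, the moment bound.

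*Step 4: rapidly spreading sets are testable.* Given $x_0,\dots,x_L$, put $s_i^2=1+\|x_i-x_0\|^2$, and suppose $s_{i+1}\ge4\sqrt\mu\,s_i$ for $1\le i<L$. The intervals $(s_i/2,\,2\sqrt\mu\,s_i]$ are disjoint. Enlarge them to a partition $E_1,\dots,E_L$ of the line, and set

$$\Gamma_i=\tfrac12+\tfrac L2\,\mathbf 1\{|y-\langle b,x_0\rangle|\in E_i\}.$$

When $x_i$ is true, (4) and Chebyshev's inequality show that the indicator equals one with probability at least $1/(4\mu)$. Hence $\mathbb E\Gamma_i^{-\rho}\le2^\rho(1-\frac1{4\mu}+L^{-\rho})$. By (7), the set $\{x_1,\dots,x_L\}$ is testable when $L$ is large.

*Step 5: one of the two configurations occurs.* Fix $L$ large enough for Steps 3 and 4. Color each pair $\{x,x'\}$ by the integer part of $\log_{1+1/L}(\|x-x'\|^2/(2P))$. There is a $K$ such that, if some point meets more than $K$ colors, choosing widely spaced colors gives the configuration of Step 4.

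Otherwise, start with at least $(K+1)^{KL}$ points. Repeatedly select a point and keep only those remaining points joined to it in its most frequent color. This produces $KL+1$ points for which the color of a pair is determined by its earlier member. The last point meets at most $K$ colors, so $L$ of the earlier points determine the same color. They form the configuration of Step 3. ∎

### 6.3. Theorem 1 and the upper bounds in Theorem 2(a) and (c)

We use the following *weighting procedure* with parameters $(R,\rho)$. It starts from positive weights $\pi_0$ that sum to one.

At step $t$, take a copy of $\pi_{t-1}$. While its support contains a testable set $G$, chosen by a fixed rule, subtract $\lambda_G\mathbf 1_G$, where $\lambda_G$ is the least remaining weight on $G$. Each subtraction shrinks the support, so we end with

$$\pi_{t-1}=\sum_G\lambda_G\mathbf 1_G+\pi',$$

where the support of $\pi'$ has no testable subset. Call the points of this support *exposed* at step $t$. Now read observation $t$ and set

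$$\pi_t(x)=\sum_{G\ni x}\lambda_G\Gamma^G_x(b_t,Y_t)+\pi'(x).$$

The new weights are positive and sum to one.

If the true candidate $x$ is not exposed at step $t$, then $\pi_t(x)/\pi_{t-1}(x)$ is a convex combination of the $\Gamma_x^G$, with coefficients determined by the past. Its power $-\rho$ therefore has conditional mean at most $e^{-\rho R}$. Let $\mathcal U_t$ be the event that $x$ is not exposed in steps $1,\dots,t$. By induction, and because $\pi_t(x)\le1$,

$$\Pr(\mathcal U_t)\le\mathbb E\big[\pi_t(x)^{-\rho}\mathbf 1_{\mathcal U_t}\big]\le\big(\pi_0(x)e^{Rt}\big)^{-\rho}. \tag{10}$$

Once we have a list containing $x$, we can finish by least squares on $k'$ unused observations. A competitor $x'$ fits at least as well as $x$ with probability at most $(\mathbb Ee^{-\langle b,x-x'\rangle^2/8})^{k'}$. By (4), this is at most $e^{-c_1k'}$ for some $c_1=c_1(P,\mu)>0$. The final step thus fails with probability at most

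$$(\text{list size})\cdot e^{-c_1k'}. \tag{11}$$

To prove Theorem 1, choose $R'<C_\xi$ and $s\in(0,1)$ with $sR'>R$. Apply Lemma 2 at rate $R'$ with $a=\infty$. Run the procedure from uniform weights for $\lceil sk\rceil$ steps, and list all exposed points. The list has at most $Mk$ entries, so (10) and (11) are both exponentially small. This proves Theorem 1 and the upper bound in Theorem 2(a).

For Theorem 2(c), let $R<R'<C_G$ and $k=\lceil\ln m/R\rceil$, and choose $s$ as before. By Lemma 1 there is an $a>0$ with $C(2a)>R'$. Sort the candidates into cells by rounding each entry of $2x/a$ toward zero. Each cell has $\ell_\infty$-diameter at most $a$. The resulting integer vectors have $\ell_1$ norm at most $4S/a^2$, so there are at most $(2n+1)^{4S/a^2}=e^{o(k)}$ cells.

Run the procedure at rate $R'$ in every cell, using the same $\lceil sk\rceil$ observations, and merge the lists. The merged list has size $e^{o(k)}$. Applying (10) in the true cell, and then (11), completes the proof. ∎

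### 6.4. The upper bound in Theorem 2(b)

Let $\xi$ be bounded and write $C=C_\xi$. The plan is to show that either the weight of the true candidate grows strictly faster than rate $C$ for a while, or the search narrows to a few clusters of $O(n)$ candidates.

A *mark* of a candidate $x$ is a coordinate $l$ with $|x(l)|\ge\sqrt P/2$. Each candidate has at most $4S/P$ marks. The *core* of the marked candidate $(x,l)$ is $x-x(l)e_l$. Two candidates are *close* if they have cores within distance $\sqrt P/4$ of each other.

If two candidates share a mark $l$ and the corresponding cores are within distance $\sqrt P$, then separation forces their $l$th entries to differ by at least $\sqrt P$. This gives the following count.

(∗) *A ball of radius $\sqrt P/2$ contains the cores of $O(1)$ marked candidates with any given mark, and hence of $O(n)$ marked candidates in total.*

**Lemma 3** *There is a $C'>C$, depending only on $P$ and the law of $\xi$, and there are $\rho,M'$ independent of $n$, such that any set of more than $M'$ candidates contains a close pair or a $(C',\rho)$-testable subset.*

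*Proof.* Let $\beta=1/250$. Give a pair the first color if $\|x-x'\|^2\ge2P(1+\beta)$. Otherwise give it the second color if $\|x-x'\|_\infty\le(1-\beta)\sqrt P$, and the third color if not. By Ramsey's theorem it suffices to treat a large monochromatic set.

For the first color, apply Lemma 2 with $P(1+\beta)$ in place of $P$. For the second, apply Lemma 2 and (5) with $a'=(1-\beta/2)\sqrt P$. Both give a rate strictly above $C$.

For the third color, consider the sets $\{l:|x(l)|>\beta\sqrt P\}$, which have bounded size. By the sunflower lemma [16], a large enough family of such sets, with repetitions allowed, has a large subfamily whose pairwise intersections all equal one kernel. By pigeonholing the entries on the kernel, we find three candidates that agree there to within $\beta\sqrt P$. Call the remaining coordinates in a candidate's set *private*. At these coordinates the other two candidates have magnitude at most $\beta\sqrt P$.

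Each of the three pairs differs somewhere by more than $(1-\beta)\sqrt P$. This can happen only at a private coordinate of one member of the pair. So at least two of the candidates, say $x$ and $x'$, have private coordinates $l$ and $l'$ with entries of magnitude at least $(1-2\beta)\sqrt P$. These coordinates are marks, and $x-x'$ has magnitude at least $(1-3\beta)\sqrt P$ at both. The squared distance between the two cores is therefore at most

$$2P(1+\beta)-2(1-3\beta)^2P+2\beta^2P\le14\beta P<P/16 .$$

Thus $x$ and $x'$ are close. ∎

Fix $C''\in(C,C')$, and put

$$\tau=\frac{c_0}{C+c_0},\qquad\gamma_0=1+\tau\Big(\frac{C''}{C}-1\Big).$$

Let $m\le n^{\gamma_0}$ and $\epsilon>0$. We use two stages, of lengths

$$k_1=\lceil\tau\ln n/C\rceil,\qquad k_2=\lceil(1-\tau+\epsilon)\ln n/C\rceil .$$

Let $\theta>0$ be a constant that is sufficiently small given $\epsilon$. The constants in $O(\theta)$ do not depend on $\theta$, while other implied constants may.

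*Stage 1.* Run the procedure with parameters $(C',\rho)$ from uniform weights for $k_1$ steps. At each step, select a maximal set of exposed candidates containing no close pair. By Lemma 3 it has at most $M'$ members. Put these on the list. For each of their cores, record the *cluster* of all marked candidates whose cores lie within $\sqrt P/4$ of it. There are $O(k_1)$ clusters, and every exposed candidate is listed or appears in a cluster.

Split each cluster into $O(1)$ *parts* with two properties:

1. All members $(x,l)$ of a part have $|x(l)|\in[a,a+\theta]$, where $a\ge\sqrt P/2$ belongs to a fixed finite grid.
2. Distinct members $(x,l)$ and $(x',l')$ satisfy $|x'(l)|\le\theta$.

To obtain the second property, draw an arc from $(x',l')$ to $(x,l)$ whenever it fails. Each $x'$ has at most $S/\theta^2$ entries of magnitude above $\theta$, so (∗) bounds the out-degrees. A graph with out-degrees at most $D$ can be properly colored with $2D+1$ colors.

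Each part has $\ell_\infty$-diameter at most $a+2\theta$. Indeed, the two properties bound the difference of two members at their marks, and elsewhere they differ by at most $\sqrt P/2\le a$.

Now *prune* each part, keeping only those $x'$ with $\|Y-Bx'\|\le(1+\theta)\sqrt{k_1}$ on the Stage 1 data.

*Stage 2.* On the next $k_2$ observations, run several copies of the procedure and list every candidate they expose. One copy runs on the whole class, starting from $\pi_{k_1}$, at rate $C-\theta$. A further copy runs on each nonempty pruned part, starting from uniform weights. By Lemma 2 and (5), it can use a rate

$$R_a\ge C+c_0g-O(\theta),\qquad g=(1-a^2/P)_+ .$$

Each copy takes its value of $\rho$ from Lemma 2, and so exposes $O(1)$ candidates per step. The final list has size $O(\ln^2n)$. We show that it contains the true candidate $x$ with probability $1-o(1)$.

*Case 1: $x$ is never exposed in Stage 1.* By (10) and Markov's inequality, outside an event of probability $o(1)$,
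$$\pi_{k_1}(x)\ge e^{C''k_1}/m\ge n^{\tau-1}.$$
For small $\theta$ we have $(C-\theta)k_2\ge(1-\tau+\epsilon/2)\ln n$. By (10), the first copy then fails to expose $x$ with probability $o(1)$.

*Case 2: some $(x,l)$ belongs to a cluster.* The true candidate survives pruning with probability $1-o(1)$. We must bound the size of its pruned part.

The part depends on the data, but its other members lie in a set $\mathcal K_l$ that does not. This is the set of marked candidates $(x',l')$ with $|x'(l)|\le\theta$ whose cores are within $\sqrt P/2$ of the core of $(x,l)$. By (∗), $|\mathcal K_l|=O(n)$.

Fix a mark $l$ of $x$, and let $Z\in\mathbb R^{k_1}$ have entries $x(l)b_t(l)+N_t$. Let $\mathcal E$ be the event that the density of $Z$, evaluated at $Z$, is at most $e^{-k_1(h(Z_1)-\theta)}$. By Chebyshev's inequality, $\Pr(\mathcal E)\to1$ uniformly over $|x(l)|\le\sqrt S$.

For a member of $\mathcal K_l$, write
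$$Y-Bx'=Z+V-x'(l)Be_l ,$$
where $V$ depends only on the other columns of $B$ and is independent of $Z$. Since $\xi$ is bounded, survival of $x'$ forces $Z$ into the ball of radius $(1+O(\theta))\sqrt{k_1}$ about $-V$. This ball has volume at most $e^{k_1(h(N)+O(\theta))}$. Hence

$$\Pr(\mathcal E,\ x'\text{ survives})\le e^{-k_1(I(x(l)\xi)-O(\theta))}.$$

Concavity and monotonicity give $I(x(l)\xi)\ge I(a\xi)\ge C(1-g)$. Apply Markov's inequality to the number of survivors, for each of the $O(1)$ marks of $x$. Outside an event of probability $o(1)$, the pruned part containing $(x,l)$ has size at most

$$1+n\,e^{-k_1(C(1-g)-O(\theta))}.$$

Because $\tau C=(1-\tau)c_0$, the terms involving $g$ cancel between the two stages:

$$k_1C(1-g)+k_2(C+c_0g)\ge(1+\epsilon)\ln n .$$

For small $\theta$, the size of the part times $e^{-R_ak_2}$ therefore tends to zero. By (10), the copy running on this part fails to expose $x$ with probability $o(1)$.

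If neither case occurs, $x$ was already listed in Stage 1. Finally, by (11), another $\lceil\epsilon\ln n\rceil$ observations identify $x$ within the list. All estimates are uniform over classes and true candidates, and $\epsilon$ is arbitrary. ∎

### 6.5. The upper bound in Theorem 3

Let $k=\lceil(1+\epsilon)\kappa(\gamma)\ln n\rceil$, and define $\eta$ by $4\eta=\epsilon H_1/(1+\epsilon)$. Then

$$\min\{m,n^j\}\le e^{k(H_j-4\eta)}\qquad\text{for all }j\ge1. \tag{12}$$

Call a candidate $x$ *consistent* if $\|Y-Bx\|^2\le2k$. The true candidate is consistent with probability $1-o(1)$. If two candidates are consistent, their difference $u$ satisfies $\|Bu\|^2\le8k$. With $\lambda=\eta/8$,

$$\mathbf 1\{\|Bu\|^2\le8k\}\le e^{\eta k}\prod_{t=1}^ke^{-\lambda\langle b_t,u\rangle^2}. \tag{13}$$

Put $p=\exp(-H_{\lceil\gamma\rceil})$, and call $u$ *diffuse* if $\mathbb Ee^{-\lambda\langle b,u\rangle^2}\le p$. Choose constants, in this order, so that

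$$K^{-1/2}\le \frac p2,\qquad z\ge2,\quad e^{-\lambda z^2}\le\min\Big\{\frac p2,\frac{\eta}{K+1}\Big\},\qquad r=\frac{6z}p,\qquad P_0=2r^2+1 .$$

They depend only on $\gamma$ and $\epsilon$. Assume $P\ge P_0$.

*Differences that are not diffuse.* For a difference $u$ of two candidates, let $U=\{l:|u(l)|\ge z\}$. Fix $J\subseteq U$ and condition on the signs outside $J$. Changing $b(l)$ to agree with the sign of $u(l)$, for $l\in J$, increases $\langle b,u\rangle$ by at least $2z$. Hence the sets $\{l\in J:b(l)=\operatorname{sgn}u(l)\}$ for which $|\langle b,u\rangle|<z$ form an antichain $\mathcal D$ [11]. The LYM inequality [17] states that such a family satisfies

$$\sum_{D\in\mathcal D}\binom{|J|}{|D|}^{-1}\le1 . \tag{14}$$

Taking $J=U$ gives $\Pr(|\langle b,u\rangle|<z)\le|U|^{-1/2}$. The Berry–Esseen theorem, applied to the coordinates outside $U$, bounds the same probability by $3z/\|u_{U^c}\|$. A difference that is not diffuse therefore satisfies

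$$|U|\le K,\qquad\|u_{U^c}\|\le r. \tag{15}$$

Its set $U$ is nonempty, because $\|u\|^2\ge2P>r^2$.

*The classifier.* Let $\Lambda(x)=\{l:|x(l)|\ge1\}$, so that $|\Lambda(x)|\le S$. Call $x'\ne x$ a *rival of $x$* if $u=x-x'$ is diffuse or if $|U\cap\Lambda(x)|\ge|U|/2$. Since $z\ge2$, we have $U\subseteq\Lambda(x)\cup\Lambda(x')$. So of any two candidates, at least one is a rival of the other.

The classifier outputs a consistent candidate that has no consistent rival, if there is one. Suppose the true candidate $x$ has this property. Then $x$ is a rival of every other consistent candidate, so the output is $x$. It remains to show that $x$ and one of its rivals are unlikely to be consistent together.

By (12) and (13), the rivals with diffuse difference contribute probability at most $me^{\eta k}p^k\le e^{-3\eta k}$.

*Counting the other rivals.* For such a rival, put $J=U\cap\Lambda(x)$ and $j=|J|$. Then $1\le j\le K$ and $|U\setminus J|\le j$. For a given $j$ there are thus $O(n^j)$ possible sets $U$.

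By (15), two of these rivals with the same $U$ are within distance $2r$ outside $U$. By separation and the choice of $P_0$, they are at distance at least one on $U$. A volume bound allows at most $(1+2\sqrt S)^K$ of them. The number of these rivals with a given $j$ is therefore $O(\min\{m,n^j\})$.

*Eliminating them.* For a nonempty $J\subseteq\Lambda(x)$ of size $j$ and $s\in\{-1,1\}^J$, define

$$W_{J,s}(b)=2^j\Big/\binom{j}{\nu},\qquad\nu=|\{l\in J:b(l)=s(l)\}| .$$

Then $\mathbb E\ln W_{J,s}=H_j$ and $\mathbb EW_{J,s}=j+1$. Let $\mathcal T$ be the event that $\prod_tW_{J,s}(b_t)\ge e^{k(H_{|J|}-\eta)}$ for all pairs $(J,s)$. There are at most $3^S$ pairs, so $\Pr(\mathcal T)\to1$ by the law of large numbers.

For a given rival, take $s=\operatorname{sgn}u_J$. Inequality (14) says that $\mathbb E[W_{J,s}\mathbf 1\{|\langle b,u\rangle|<z\}]\le1$. Hence

$$\mathbb E\big[W_{J,s}\,e^{-\lambda\langle b,u\rangle^2}\big]\le1+(K+1)e^{-\lambda z^2}\le e^\eta .$$

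Together with (13), this gives

$$\Pr\big(\mathcal T,\ \|Bu\|^2\le8k\big)\le e^{-k(H_j-3\eta)} .$$

By (12), the sum over all these rivals is $O(e^{-\eta k})$. The error therefore tends to zero, uniformly over classes. ∎

### 6.6. The lower bounds and Corollary 1

We use the standard change of measure behind the strong converse for channel coding [18]. Consider $m'$ candidates $x_i=x_0+u_i$ and a positive density $q$. When $x_i$ is true, put

$$\ell_t=\ln\frac{\phi(N_t)}{q(\langle b_t,u_i\rangle+N_t)} .$$

Suppose that, for every $i$ and given the past, $\ell_t$ has mean at most $R$ and bounded variance.

The sum $\sum_t\ell_t$ is the log-likelihood ratio against a reference law $Q$ that does not depend on $i$. Under $Q$ the rows are chosen by the same rule, possibly adaptive, and each $Y_t-\langle b_t,x_0\rangle$ is drawn independently from $q$. For any classifier,

$$\Pr\nolimits_i(\widehat x=x_i)\le\Pr\nolimits_i\Big(\sum_{t\le k}\ell_t>(1-\tfrac\epsilon2)\ln m'\Big)+(m')^{1-\epsilon/2}\,Q(\widehat x=x_i).$$

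If $k\le(1-\epsilon)\ln m'/R$, Chebyshev's inequality for martingales bounds the first term by $O(1/\ln m')$. The second term averages to at most $(m')^{-\epsilon/2}$ over $i$. So the error tends to one as $m'\to\infty$.

We apply this in four ways. In each, the variance is bounded by the estimates in Step 1 of Lemma 2, or directly from the fourth moment or the finiteness of the alphabet.

*Theorem 2(a) and (b).* Take $m'=\min\{m,n-1\}$ members of (2) with $j=1$, so that $u_i=\sqrt Pe_i$. Let $q$ be the density of $\sqrt P\xi+N$. The mean of $\ell_t$ is $C_\xi$.

*Theorem 2(c).* Take the class (3), for which $\|u_i\|^2=P'=P/(1-\eta)$. Let $q$ be the $\mathcal N(0,1+P')$ density. The mean of $\ell_t$ is $\frac12\ln(1+P')=C_G+o(1)$.

*Theorem 3.* For each $j\le\lceil\gamma\rceil$, take $m'=\min\{m,\binom{n-1}j\}$ members of (2). Then $\ln m'\sim\min\{\gamma,j\}\ln n$. Let $X$ be $\sqrt P$ times a sum of $j$ independent signs, and let $q$ be the density of $X+N$. The mean of $\ell_t$ is $I(X)\le H_j$. Maximizing over $j$ gives $\kappa(\gamma)$.

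*Corollary 1.* Mutual information is concave in the input law, so a maximizer $\zeta$ can be taken symmetric. Let $v>0$ be its variance. Theorem 1, with $\xi=\zeta/\sqrt v$ and with $Pv$ in place of $P$, gives the upper bound.

For the lower bound, take $\min\{m,n-1\}$ members of (2) with $j=1$, and let $q$ be the density of $\sqrt P\zeta+N$. The first-order optimality condition for $\zeta$ [18] says that the relative entropy of $\mathcal N(\sqrt Pa,1)$ with respect to $q$ is at most $C_{\mathcal A}$ for every $a\in\mathcal A$. Thus $\ell_t$ has conditional mean at most $C_{\mathcal A}$, however $b_t$ is chosen. ∎
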